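\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\eps{\epsilon}
\def\bP{\bar\Phi}
\def\HC{\mathrm{HC}_n^*}
\def\BJ{\mathrm{BJ}_n^+}
\def\ALR{\mathrm{ALR}_n}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Average Likelihood Ratios and the Exact Adaptive Boundary for Detecting Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walther's average likelihood ratio attains the detection boundary for sparse normal mixtures, a property that determines the detectable proportion of signals only up to a factor $n^{o(1)}$. We determine the adaptive boundary exactly. For an arbitrary set of alternatives we give a necessary and sufficient condition for uniformly consistent detection. If each alternative is detectable by itself, we also obtain the minimax risk up to $o(1)$, and it is attained by an average of likelihood ratios. One such average, which uses no knowledge of the alternatives and has a finite sample critical value, attains the exact boundary at all sparsities at once. Adaptation over the very sparse range turns out to cost $\sqrt{2\log\log\log n}$ standard deviations. We also find the limiting null distribution of Walther's statistic, which was an open problem, and its power near the boundary. The new average is consistent whenever his is, and in the moderately sparse case it needs fewer signals by a factor of order $(\log n)^{1/4}$.
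\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be i.i.d. and consider the problem of testing
\begin{align*}
H_0:\ & X_i\sim\Phi\qquad\text{against}\\
H_1:\ & X_i\sim(1-\eps)\Phi+\eps\Phi(\cdot-\mu),\qquad \theta=(\eps,\mu)\in(0,1)\times(0,\infty),
\end{align*}
where $\Phi$ is the standard normal distribution function. For $\eps=n^{-\beta}$ and $\mu=\sqrt{2r\log n}$, detection is possible if $r>\rho^*(\beta)$ and impossible if $r<\rho^*(\beta)$. Here $\rho^*(\beta)=\beta-\frac12$ on $(\frac12,\frac34]$ and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ on $(\frac34,1)$, see Ingster~(1997) and Donoho and Jin~(2004).

Write $\bP=1-\Phi$, let $p_{(i)}$ be the ordered values of $p_i=\bP(X_i)$, and set
$$
LR_{n,i}=\Bigl(\frac{i}{np_{(i)}}\Bigr)^i\Bigl(\frac{1-i/n}{1-p_{(i)}}\Bigr)^{n-i}\quad\text{if } p_{(i)}<\frac in,\qquad LR_{n,i}=1\quad\text{otherwise}.
$$
Walther~(2013) introduced the average likelihood ratio
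$$
\ALR=\tfrac12LR_{n,1}+\tfrac12S_n,\qquad S_n=\sum_{i=2}^{n/2}\frac{LR_{n,i}}{i\log(n/3)},
$$
and proved that it is consistent whenever $r>\rho^*(\beta)$. The same is true of the higher criticism and Berk--Jones statistics
$$
\HC=\max_{i\le n/2}\frac{\sqrt n\,(i/n-p_{(i)})}{\sqrt{p_{(i)}(1-p_{(i)})}},\qquad \BJ=\max_{i\le n/2}\log LR_{n,i},
$$
although the three tests performed quite differently in his simulations. He therefore asked how fast a consistent test can approach the boundary, and also whether $\ALR$ has a limit distribution.

We answer both questions. Section~\ref{sec:geom} attaches to each alternative a signal-to-noise ratio $h$ and an index $\tau\ge1$ that counts essentially different alternatives, starting from the sparsest. Section~\ref{sec:main} constructs an average likelihood ratio that is consistent as soon as
$$
h-\sqrt{2\log\tau}\to\infty,
$$
and shows that this boundary is exact up to an additive $o(1)$. This is a special case of a formula for the minimax risk over an arbitrary set of alternatives. Section~\ref{sec:alr} derives the null distribution and the power of $\ALR$. The finer results already in the literature, in particular those of Ingster~(2001, 2002) and Porter and Stewart~(2020), are discussed in Section~\ref{sec:rel}.

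Throughout, $L=\log n$, $\ell=\log\log n$, and $n$ is large. The letter $C$ denotes a positive constant that may change from line to line.

\section{Measuring and counting the alternatives}
\label{sec:geom}

Define $z$ by $\bP(z)=1/n$, so that $z\sim\sqrt{2L}$. If an observation is censored at $z$, then the likelihood ratio of $N(\mu,1)$ to $N(0,1)$ is the nondecreasing function
$$
g_\mu(x)=e^{\mu x-\mu^2/2}\,1(x\le z)+n\bP(z-\mu)\,1(x>z).
$$
Under $H_0$ it has mean one and variance
$$
\sigma^2(\mu)=A+B-1,\qquad A=e^{\mu^2}\bP(2\mu-z),\quad B=n\bP(z-\mu)^2 .
$$
Put $\psi_\mu=(g_\mu-1)/\sigma(\mu)$, $a_\theta=\eps(g_\mu-1)$, and
$$
h(\theta)=\sqrt n\,\eps\,\sigma(\mu),\qquad \lambda(\theta)=n\eps\bP(z-\mu),\qquad \Lambda(\theta)=\prod_{i=1}^n\bigl(1+a_\theta(X_i)\bigr).
$$
Thus $\Lambda(\theta)$ is the likelihood ratio of the censored sample, $\lambda$ is the expected number of signals above $z$, $n\Ex_0a_\theta^2=h^2$, and $|a_\theta|\le\lambda$. The law $\Pr_\theta$ of the full sample and the law $\Lambda(\theta)\Pr_0$ differ only in the location of the signals above $z$. So their total variation distance is at most $\lambda$.

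No test is consistent unless $h\to\infty$, even if $\theta$ is known. Indeed, the value of $a_\theta$ on $(z,\infty)$ is at most $h$, so the squared Hellinger distance for one observation is at most
\begin{equation}\label{hell}
\Ex_0a_\theta^2+\Pr_\theta(X_1>z)+\Pr_0(X_1>z)\le (h^2+h+2)/n .
\end{equation}

When $\mu$ is unknown, it matters how many nearly uncorrelated scores $\psi_\mu$ there are. Define
$$
\tau(\mu)=1+\int_{\min(2\mu-z,\,z)}^{z}\frac{ds}{1+s_+},
$$
and call $\{\theta:k\le\tau(\mu)<k+1\}$ the $k$th \emph{cell}. For $\mu=\sqrt{2rL}$, the index $\tau$ is bounded if $r>\frac14$, equivalent to $\ell/2$ if $r=\frac14$, and of order $\sqrt L$ if $r<\frac14$. The first lemma shows that scores in one cell are similar, while scores in distant cells are nearly orthogonal. Norms and inner products are those of $L^2(\Phi)$.

\begin{Lemma}\label{geom}
Let $\mu,\nu\ge1$ and $\Delta=|\tau(\mu)-\tau(\nu)|$.
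\begin{enumerate}
\item[(i)] $\sigma(\mu)\ge1$ and $\lambda\le Ch/\sqrt{\tau(\mu)}$. Along sequences with $\tau(\mu)$ bounded, $\lambda\asymp h$.
\item[(ii)] If $\tau(\mu),\tau(\nu)\ge2$, then $0\le\langle\psi_\mu,\psi_\nu\rangle\le Ce^{-\Delta/2}$ and $\|\psi_\mu-\psi_\nu\|\le C\Delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Mills' ratio $R=\bP/\Phi'$ is decreasing and satisfies
\begin{equation}\label{mills}
R(x)\asymp\frac{e^{x_-^2/2}}{1+x_+},\qquad 0\le\frac1{R(x)}-x_+\le\min\Bigl(1,\frac1{x_+}\Bigr).
\end{equation}
Put $y=2\mu-z$. Completing the square gives $B/A=R(z-\mu)^2/(R(z)R(y))$. If $\tau(\mu)\ge2$, then $y\le z/2$ and $z-\mu\ge z/4$, so
\begin{equation}\label{BA}
B/A\asymp 1/(zR(y)).
\end{equation}

(i) As $g_1$ is nondecreasing, $\langle g_\mu,g_1\rangle\ge\|g_1\|^2$. Hence $A+B=\|g_\mu\|^2\ge\|g_1\|^2\ge e\bP(2-z)\ge2$. So $\sigma^2\ge(A+B)/2\ge1$ and $\lambda^2/h^2=B/\sigma^2\le2\min(1,B/A)$. This settles the upper bound for $\tau<2$. For $\tau\ge2$, (\ref{BA}) gives $B/A\le C(1+y_+)/(1+z)\le C/\tau$. If $\tau$ is bounded, then $y\ge z/C$, so $B/A\ge R(z)/R(y)\ge1/C$ and $\lambda\asymp h$.

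(ii) The inner product is nonnegative because both functions are nondecreasing. Let $y',A',B'$ belong to $\nu$, assume $y\le y'$, and put $\bar y=(y+y')/2$. Then $\langle g_\mu,g_\nu\rangle=e^{\mu\nu}\bP(\bar y)+\sqrt{BB'}$. By (\ref{BA}) and $1/z\le CR(\bar y)$,
$$
\langle\psi_\mu,\psi_\nu\rangle\le\frac{2\langle g_\mu,g_\nu\rangle}{\sqrt{AA'}}
=\frac{2R(\bar y)}{\sqrt{R(y)R(y')}}+2\sqrt{\frac{BB'}{AA'}}\le\frac{CR(\bar y)}{\sqrt{R(y)R(y')}} .
$$
By (\ref{mills}) the last expression is at most $C\sqrt{(1+y)/(1+y')}=Ce^{-\Delta/2}$ if $y\ge0$, and at most $Ce^{-\Delta^2/8}$ if $y'\le0$. If $y<0<y'$, use $\bar y_-\le|y|/2$ and $1+y'\le2(1+\bar y_+)(1+|y|)$ to bound it by $C(1+|y|)e^{-y^2/8}(1+y')^{-1/2}\le Ce^{-\Delta/2}$.

For the last claim let $u_\mu=g_\mu/\|g_\mu\|$ and $D=\partial_\mu\log g_\mu$. Then $\|\partial_\mu u_\mu\|^2$ is the variance of $D$ under the law $u_\mu^2\,d\Phi$. Given $x\le z$, this law is $N(2\mu,1)$ conditioned on $x\le z$, and $D=x-\mu$. The event $x>z$ has probability at most $B/A$, and on it $D=1/R(z-\mu)=z-\mu+O(1/z)$.

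If $y\ge1$, then given $x\le z$ the variable $z-x$ is stochastically smaller than an exponential variable with mean $1/y$. So $D-(z-\mu)$ has second moment at most $C/y^2$. If $y<1$, then $D-\mu$ has second moment at most $1/\bP(1)+(1+|y|)^2B/A\le C$. Thus $\|\partial_\mu u_\mu\|\le C/(1+y_+)$, that is, $u_\mu$ is Lipschitz as a function of $\tau$. Finally, $\psi_\mu$ is obtained by centering $u_\mu$ and dividing by the resulting norm, which is at least $1/\sqrt2$.
\end{proof}

The second lemma provides the normal approximations that we need. Primed quantities belong to $\theta'$.

\begin{Lemma}\label{clt}
Let $\theta,\theta'$ depend on $n$, with $h,h'\ge1$ and $\lambda h^2+\lambda'h'^2\to0$. Put $\gamma=hh'\langle\psi_\mu,\psi_{\mu'}\rangle$.
\begin{enumerate}
\item[(i)] If $h'\le h$, then $(\log\Lambda(\theta')-\gamma+h'^2/2)/h'\stackrel d\to N(0,1)$ under $\Pr_\theta$.
\item[(ii)] If $\gamma\to0$, then $\Ex_0\Lambda(\theta)\Lambda(\theta')\to1$. Under the law proportional to $\Lambda(\theta)\Lambda(\theta')\Pr_0$, the variables $(\log\Lambda(\theta)-h^2/2)/h$ and $(\log\Lambda(\theta')-h'^2/2)/h'$ are asymptotically independent and standard normal.
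\end{enumerate}
\end{Lemma}

\begin{proof}
Write $a=a_\theta$ and $a'=a_{\theta'}$, so that $n\Ex_0aa'=\gamma$. In both parts the log-likelihood ratios are sums of i.i.d. terms that are uniformly $o(1)$. By Lindeberg's theorem it is enough to compute means and covariances. Products of means do not affect the covariances to first order, since $h^2\le n\lambda^2=o(n)$ and likewise for $h'$.

In (i) the mean is $n\Ex_0(1+a)\log(1+a')=\gamma-h'^2/2+O((\lambda+\lambda')h'^2)$, and the variance is $h'^2(1+o(1))$.

In (ii), $\Ex_0\Lambda(\theta)\Lambda(\theta')=(1+\gamma/n)^n$, and one observation has density $(1+a)(1+a')/(1+\gamma/n)$ with respect to $\Phi$. Since $(1+a)\log(1+a)=a+a^2/2+O(|a|^3)$, the mean of $\log\Lambda(\theta)$ is $h^2/2+o(1)+O(n\Ex_0a^2|a'|)$. Here
$$
n\Ex_0a^2|a'|\le\min(\lambda'h^2,\lambda hh')\le\max(\lambda'h'^2,\lambda h^2)\to0 .
$$
The same applies to $\theta'$. The variances are $h^2(1+o(1))$ and $h'^2(1+o(1))$, and the covariance is $\gamma+o(hh')$.
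\end{proof}

\section{An average likelihood ratio that attains the exact boundary}
\label{sec:main}

We keep Walther's idea of a weighted average of likelihood ratios, but average over the cells and replace the binomial likelihood ratios by $\Lambda(\theta)$. For integers $k\ge1$, $1\le j\le L$ and $0\le i<j$ with $k+i/j\le\tau(1)$, let $\theta_{kji}$ be the parameter with $\mu\in[1,z]$, $\tau(\mu)=k+i/j$ and $h=j$. There are $O(L^{5/2})$ such points. For weights $w_k\ge0$ with $\sum_kw_k\le1$ define
$$
\ALR^w=\frac12\exp\Bigl(\sqrt n\,\bar X-\frac12\Bigr)+\frac12\sum_{k,j,i}\frac{w_k}{j^2(j+1)}\,\Lambda(\theta_{kji}).
$$
The first term takes care of $\mu<1$. Since $\Ex_0\ALR^w\le1$, the test that rejects when $\ALR^w\ge1/\alpha$ has level $\alpha$ in finite samples. We write $\ALR^\circ$ for the statistic with the fixed weights $w_k^\circ=1/(4k\log^2(k+1))$.

\begin{Theorem}\label{adapt}
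\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ and every sequence of alternatives with $h\to\infty$,
$$
\Pr_\theta(\ALR^\circ\ge1/\alpha)\ \ge\ \Phi\Bigl(h(\theta)-\sqrt{2\log\tau(\mu)}\Bigr)-o(1).
$$
In particular, the power tends to one uniformly on $\{h\ge\sqrt{2\log\tau}+b_n\}$ whenever $b_n\to\infty$.
\item[(b)] Fix $b\in\mathbb R$ and $\delta>0$, and let $K_n\to\infty$. Let $\Theta_n$ be a subset of the curve $h=\sqrt{2\log\tau}+b$ that meets at least $\delta K_n$ of the first $K_n$ cells. Then every sequence of tests with sizes $\alpha_n$ has minimal power on $\Theta_n$ at most $\alpha_n+(1-\alpha_n)\Phi(b)+o(1)$.
\end{enumerate}
\end{Theorem}

If $r>\rho^*(\beta)$, then $h$ grows like a power of $n$, whereas $\sqrt{2\log\tau}\le\sqrt\ell+o(1)$ always. So (a) contains the statement that the boundary $\rho^*$ is attained. As (a) holds for each $\alpha$, it also holds for levels that tend to zero slowly enough. An additional random rejection then gives a level $\alpha$ test with power at least $\alpha+(1-\alpha)\Phi(b)-o(1)$ along the curve as $\tau\to\infty$. By (b), this cannot be improved on any positive fraction of the cells.

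A test can still be favoured on a thin set of cells. The next theorem describes all possible trade-offs of this kind. Let $\Theta_n\subset(0,1)\times(0,\infty)$ be any nonempty set, and let $h_k$ be the infimum of $h$ over the part of $\Theta_n$ in cell $k$, with $\inf\emptyset=\infty$. Define $c_n$ by
\begin{equation}\label{cn}
\sum_k\bP(h_k-c_n)=\tfrac12 .
\end{equation}

\begin{Theorem}\label{general}
\begin{enumerate}
\item[(a)] There are tests whose size and maximal type II error on $\Theta_n$ both tend to zero if and only if $c_n\to\infty$.
\item[(b)] Let $\min_kh_k\to\infty$ and $w_k=\bP(h_k-c_n)+w_k^\circ/2$. Then for every $\alpha\in(0,1)$,
$$\inf_{\theta\in\Theta_n}\Pr_\theta(\ALR^w\ge1/\alpha)\ge\Phi(c_n)-o(1).$$
\item[(c)] Let $\min_kh_k\to\infty$. Then every sequence of tests with sizes $\alpha_n$ has minimal power on $\Theta_n$ at most $\alpha_n+(1-\alpha_n)\Phi(c_n)+o(1)$.
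\end{enumerate}
\end{Theorem}

Thus if $\min_kh_k\to\infty$, the minimax sum of the two error probabilities is $\bP(c_n)+o(1)$, and the maximin power at level $\alpha$ is $\alpha+(1-\alpha)\Phi(c_n)+o(1)$.

For an example, let $\Theta_n$ consist of all $\theta$ with $h\ge\bar h_n$ and $\mu=\sqrt{2rL}$, where $r$ ranges over an interval. If $\Theta_n$ meets $N_n\to\infty$ cells, then $c_n=\bar h_n-\sqrt{2\log N_n}+o(1)$. Hence
\begin{align*}
r\in(0,1):&\qquad c_n=\bar h_n-\sqrt{\log\log n}+o(1),\\
r\in(\tfrac14,1):&\qquad c_n=\bar h_n-\sqrt{2\log\log\log n}+o(1).
\end{align*}
On the boundary $\rho^*$, the second range corresponds to $\beta>\frac34$. So adaptation over the very sparse range has an unbounded price, although $\bar h_n\to\infty$ suffices for $r\in(r_0,1)$ with any $r_0>\frac14$.

The positive parts of both theorems rest on the following lemma.

\begin{Lemma}\label{power}
Let the weights, which may depend on $n$, satisfy $w_k\ge w_k^\circ/2$. Fix $\alpha\in(0,1)$ and $c\in\mathbb R$, and let $\theta=\theta_n$ lie in cell $k=k_n$.
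\begin{enumerate}
\item[(i)] If $\lambda\to\infty$, then $\Pr_\theta(\ALR^w\ge1/\alpha)\to1$.
\item[(ii)] If $h\to\infty$ and $h\ge\sqrt{2\log(1/w_k)}+c$, then $\liminf\Pr_\theta(\ALR^w\ge1/\alpha)\ge\Phi(c)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We use the single term $\theta'=\theta_{110}$, whose weight is bounded below. It has $h'=1$, $\eps'\le n^{-1/2}$ and $\lambda'\asymp1$ by Lemma~\ref{geom}. The function $f=\log(1+a_{\theta'})$ satisfies $a_{\theta'}-a_{\theta'}^2\le f\le a_{\theta'}$ and $|f|\le2|a_{\theta'}|$.

Both $a_\theta$ and $f$ are nondecreasing and have nonpositive null mean given $X\le z$. On $X>z$ they are constant, with values $\lambda-\eps$ and at least $1/C$. Splitting their covariance according to whether $X>z$ therefore gives $n\Ex_0a_\theta f\ge(\lambda-1)/C$. Hence
$$
\Ex_\theta\log\Lambda(\theta')=n\Ex_0(1+a_\theta)f\ge-1+(\lambda-1)/C,\qquad \Var_\theta\log\Lambda(\theta')\le4(1+\lambda),
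$$
and $\Lambda(\theta')\to\infty$ in probability.

(ii) By passing to subsequences it suffices to treat three cases. If $\mu<1$, then $\sigma^2\le e^{\mu^2}-1\le2\mu^2$. So $\sqrt n\bar X$ has mean at least $h/\sqrt2$ and variance at most 2, and the first term of $\ALR^w$ diverges. If $\mu\ge1$ and $k$ is bounded, then $\lambda\asymp h$ and (i) applies.

Now let $\mu\ge1$ and $k\to\infty$, so that $2\log(1/w_k)\le3\log k$ eventually. The statistic is nondecreasing in each $X_i$, so its power is nondecreasing in $\eps$. We may therefore lower $\eps$ until $h\le2\sqrt{\log k}$, which preserves the hypotheses. Take $j=\lfloor h\rfloor$ and $\theta'=\theta_{kji}$ with $0\le\tau(\mu)-k-i/j<1/j$. By Lemma~\ref{geom},
$$
\lambda h^2+\lambda'j^2\le Ch^3/\sqrt k\to0,\qquad \|h\psi_\mu-j\psi_{\mu'}\|\le C.
$$
The second bound gives $\gamma-j^2/2=h^2/2+O(1)$. By Lemma~\ref{clt}(i), $(\log\Lambda(\theta')-h^2/2)/h$ is asymptotically standard normal. The test rejects if $\log\Lambda(\theta')$ exceeds
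$$
\log\frac1{w_k}+\log\frac{2j^2(j+1)}{\alpha}\ \le\ \frac{(h-c)^2}2+o(h)\ =\ \frac{h^2}2-ch+o(h).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
(b) The weights sum to at most one by (\ref{cn}). Let $\theta_n\in\Theta_n$ lie in cell $k$, and suppose that $c_n\ge c$ along a subsequence. Then $w_k\ge\bP(h-c)$, so $\sqrt{2\log(1/w_k)}\le h-c+o(1)$. Lemma~\ref{power}(ii) gives limiting power at least $\Phi(c)$. Since the subsequence and $c$ were arbitrary, (b) follows.

(c) We may assume $c_n\to c_\infty\in[-\infty,\infty)$. Fix $c>c_\infty$ and $d>0$. For each $s>0$ we have $\bP(x-s)/\bP(x)\to\infty$ as $x\to\infty$, so (\ref{cn}) implies $\sum_k\bP(h_k-c)\to\infty$. In each cell that meets $\Theta_n$ choose $\theta_k\in\Theta_n$ with $h(\theta_k)$ so close to the infimum that this sum still diverges when $h_k$ is redefined as $h(\theta_k)$.

Discard the at most three cells that contain some $\mu<1$. Discard also the cells with $h_k-c>2\sqrt{\log k}$, which contribute at most $\sum k^{-2}$. The remaining sum still diverges, so there are probabilities $\pi_k$ on the remaining cells with
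$$
\pi_k\le\bP(h_k-c)\le\exp(-h_k^2/2+ch_k).
$$
On these cells $h_k\le2\sqrt{\log k}+c$. Hence $k\to\infty$ and $\lambda(\theta_k)h_k^2\le Ch_k^3/\sqrt k\to0$, both uniformly. Set
$$
Z_k=\Lambda(\theta_k)\,1\bigl(\log\Lambda(\theta_k)\le h_k^2/2-(c+d)h_k\bigr),\qquad Z=\sum_k\pi_kZ_k .
$$
Then $\pi_kZ_k\le e^{-dh_k}$. Lemma~\ref{clt} holds along arbitrary sequences, so its conclusions are uniform over the remaining cells. Part (i) with $\theta'=\theta$ gives $\Ex_0Z_k\to\bP(c+d)$.

We show that $\Var_0Z\to0$. If $|k-l|>\max(h_k,h_l)$, then $h_kh_l\langle\psi_{\mu_k},\psi_{\mu_l}\rangle\to0$ uniformly by Lemma~\ref{geom}(ii). Lemma~\ref{clt}(ii) then gives $\Ex_0Z_kZ_l\to\bP(c+d)^2$, so $\Cov_0(Z_k,Z_l)\to0$ uniformly over these pairs. The other pairs, including the diagonal, contribute at most
$$
2\sum_l\pi_l\,\Ex_0Z_l\sum_{k:\,|k-l|\le h_k}e^{-dh_k}\ \le\ 2e^{-d\min_kh_k/2}\sum_{m\in\mathbb Z}e^{-d|m|/2}\ \to\ 0 .
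$$
Thus $Z\to\bP(c+d)$ in $L^2(\Pr_0)$. For any test $\phi$ of size $\alpha_n$,
$$
\sum_k\pi_k\Ex_{\theta_k}(1-\phi)\ \ge\ \Ex_0(1-\phi)Z-\max_k\lambda(\theta_k)\ =\ (1-\alpha_n)\bP(c+d)-o(1).
$$
Now let $c+d\downarrow c_\infty$.

(a) By (\ref{cn}), $c_n\le\min_kh_k$. So if $c_n\to\infty$, then (b) applies and we may let $\alpha$ tend to zero slowly. Conversely, uniform consistency forces $\min_kh_k\to\infty$ by (\ref{hell}), and then $c_n\to\infty$ by (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{adapt}]
If $k$ is bounded, then so is $\log(1/w_k^\circ)$. If $k\to\infty$, then $\sqrt{2\log(1/w^\circ_k)}=\sqrt{2\log\tau}+o(1)$. So (a) follows from Lemma~\ref{power}(ii). For (b) keep only the cells with $\delta K_n/2\le k\le K_n$. The number of those that meet $\Theta_n$ is of order $K_n$, and on them $h_k=\sqrt{2\log K_n}+b+o(1)$. Hence $c_n\to b$, and Theorem~\ref{general}(c) applies.
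\end{proof}

\section{The null distribution and the power of Walther's statistic}
\label{sec:alr}

Put $W(x)=e^{x-1}/x$ for $x<1$ and $W(x)=1$ otherwise. As Walther~(2013) observed, $LR_{n,1}=W(np_{(1)})+o_p(1)$ under $H_0$, and this remains true whenever $1/(np_{(1)})=O_p(1)$. He tentatively conjectured that $S_n$ has a nondegenerate limit law. In fact $S_n$ diverges, and its fluctuations vanish.

\begin{Theorem}\label{null}
Under $H_0$, $S_n=\frac12+\sqrt{\ell/\pi}+o_p(1)$. Consequently, with $\xi$ standard exponential,
$$
\ALR-\frac12\sqrt{\frac{\log\log n}{\pi}}\ \stackrel d\to\ \frac14+\frac12W(\xi).
$$
\end{Theorem}

The proof uses two facts about uniform order statistics.

\begin{Lemma}\label{order}
Under $H_0$, uniformly in $1\le i\le n/2$ and $s\ge0$,
\begin{equation}\label{trunc}
\Ex\, LR_{n,i}1(\log LR_{n,i}\le s)=\frac12+\sqrt{\frac s\pi}+O\Bigl(\frac{1+s}{\sqrt i}\Bigr).
\end{equation}
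For all bounded functions $f_i$,
\begin{equation}\label{var}
\Var\sum_i\frac{f_i(p_{(i)})}{i}\le4\sum_i\frac{\Var f_i(p_{(i)})}{i}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $x=i/n$. The event $p_{(i)}\ge x$ contributes $\frac12+O(i^{-1/2})$ by the Berry--Esseen theorem. At $t<x$, the product of $LR_{n,i}$ and the density of $p_{(i)}$ is $ib/t$, where by Stirling's formula
$$
b=\binom nix^i(1-x)^{n-i}=\frac{1+O(1/i)}{\sqrt{2\pi i(1-x)}}.
$$
Substitute $t=xe^{-v}$. Then $\log LR_{n,i}=if(v)$ with $f(0)=0$ and $f'(v)=(1-e^{-v})/(1-xe^{-v})$, and the event $p_{(i)}<x$ contributes exactly $ib\,f^{-1}(s/i)$. Since $f'(v)=v/(1-x)+O(v^2)$ and $f'(v)\ge1-e^{-v}$, we have $f^{-1}(u)=\sqrt{2(1-x)u}+O(u)$ uniformly in $u\ge0$ and $x\le\frac12$. This gives (\ref{trunc}).

Let $i<j$. The ratio $p_{(i)}/p_{(j)}$ has mean $i/j$ and is independent of $p_{(j)}$, and $(1-p_{(j)})/(1-p_{(i)})$ is independent of $p_{(i)}$. So the self-adjoint operator $f\mapsto\Ex[\Ex[f(p_{(i)})|p_{(j)}]\,|\,p_{(i)}]$ preserves the polynomials of degree at most $d$, and it is diagonal in the basis of orthogonal polynomials. Its eigenvalue in degree $d\ge1$ is the product of the $d$th moments of the two ratios, which is at most $i/j$. Hence any functions of $p_{(i)}$ and $p_{(j)}$ have correlation at most $\sqrt{i/j}$ in absolute value. Now (\ref{var}) follows from $\sum_jj^{-1}\sqrt{\min(i,j)/\max(i,j)}\le4$.
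\end{proof}

\begin{proof}[Proof of Theorem~\ref{null}]
Let $S_n(s)$ be the sum $S_n$ restricted to the terms with $\log LR_{n,i}\le s$, and put $s_\pm=\ell\pm\ell^{1/4}$. The two-sided Berk--Jones statistic, which dominates $\BJ$, converges in law after subtraction of $\ell+\frac12\log\ell$, see Wellner and Koltchinskii~(2003) and Jager and Wellner~(2007, Thm.~3.1). So $S_n=S_n(s_+)$ with probability tending to one.

By (\ref{trunc}), both $S_n(s_-)$ and $S_n(s_+)$ have mean $\frac12+\sqrt{\ell/\pi}+o(1)$. Their difference is nonnegative and therefore $o_p(1)$. By (\ref{var}), $\Var S_n(s_-)\le Ce^{s_-}\Ex S_n(s_-)/L\to0$. The second claim follows from $np_{(1)}\stackrel d\to\xi$.
\end{proof}

The power of $\ALR$ depends on $\lambda$ and on the largest standardized drift of a binomial count,
$$
M=\max_{1/n\le t\le1/2}m(t),\qquad m(t)=\frac{\sqrt n\,\eps\,G(t)}{\sqrt t},\qquad G(t)=\bP\bigl(\bP^{-1}(t)-\mu\bigr).
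$$
Note that $m(1/n)=\lambda$. In the next theorem each test rejects above the exact $(1-\alpha)$-quantile of its null distribution.

\begin{Theorem}\label{alrpower}
Let $\mu^2/(2L)\to r\in(0,1)$, let $\eps=\eps_n$ be arbitrary, and fix $\alpha\in(0,1-1/e)$. Put $x_\alpha=-\log(1-\alpha)$.
\begin{enumerate}
\item[(a)] If $\liminf M/\sqrt\ell>\sqrt2-1$, then the power of $\ALR$ tends to one.
\item[(b)] If $\limsup M/\sqrt\ell<\sqrt2-1$, then the power of $\ALR$ is
$$1-(1-\alpha)\exp\bigl(-\lambda x_\alpha^{1-\sqrt r}\bigr)+o(1).$$
If in addition $\lambda$ is bounded, then $\HC$ and $\BJ$ have power at most $\alpha+o(1)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Constants may now depend on the sequence of alternatives. By Theorem~\ref{null}, the critical value of $2\ALR$ is $\frac12+\sqrt{\ell/\pi}+W(x_\alpha)+o(1)$. The p-values have the concave distribution function $F(t)=(1-\eps)t+\eps G(t)\ge t$. Represent them as $p_{(i)}=F^{-1}(U_{(i)})$ with $U_{(i)}=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of standard exponential variables. Then $S_n(p)\ge S_n(U)$.

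\emph{Reductions.} At $t=\bP(x)$ we have $d\log G/d\log t=R(x)/R(x-\mu)$. Hence $G(u/n)/G(1/n)\to u^{1-\sqrt r}$ for $u>0$. If $\lambda\to\infty$, then $np_{(1)}\to0$ and $LR_{n,1}\to\infty$ in probability. The power then tends to one, in agreement with both (a) and (b).

So assume that $\lambda$ is bounded. In (a) we may lower $\eps$ and assume $M=\kappa\sqrt\ell$ with $\kappa>\sqrt2-1$. In (b), $M\le\kappa\sqrt\ell$ with $0<\kappa<\sqrt2-1$. In both cases $\eps\to0$ and
\begin{equation}\label{p1}
\Pr(np_{(1)}>u)=\exp\bigl(-u-\lambda u^{1-\sqrt r}\bigr)+o(1),
\end{equation}
so $1/(np_{(1)})=O_p(1)$.

\emph{The shape of the drift.} Write $\tilde m(x)=m(\bP(x))$ for $0\le x\le z$, and let $x_0=\min(2\mu,z)$. By (\ref{mills}),
\begin{equation}\label{slope}
\bigl|(\log\tilde m)'(x)-x/2+(x-\mu)_+\bigr|\le1 .
\end{equation}
Integrating, and using $x_0-\mu\ge z/C$ when $x<\mu$, gives
\begin{equation}\label{bump}
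\tilde m(x)\le\tilde m(x_0)\exp\bigl(-(x-x_0)^2/C+|x-x_0|\bigr).
\end{equation}
Let $V=\{\bP(x):|x-x_0|\le\ell\}$. Then $m\le1/L$ on $[\frac1n,\frac12]\setminus V$. The interval $V$ lies below $n^{-1/C}$ and has length $L^{1/2+o(1)}$ on the logarithmic scale.

Moreover, $m$ is bounded on $[1/n,L/n]$. Indeed, if $t=\bP(x)$ lies in this interval and in $V$, then $z-x\le C\ell/z$, and $(\log\tilde m)'\ge-C\ell$ on $[x,z]$ by (\ref{slope}). So $m(t)\le\lambda(1+o(1))$.

\emph{Small indices.} For $t<i/n$ put
$$
Q_i(t)=\Bigl(2n\int_t^{i/n}\frac{i/n-u}{u(1-u)}\,du\Bigr)^{1/2},\qquad T_i(t)=\frac{\sqrt n\,(i/n-t)}{\sqrt{t(1-t)}},
$$
and let both be zero for $t\ge i/n$. Then $LR_{n,i}=\exp(Q_i(p_{(i)})^2/2)$, and for $t<i/n\le\frac12$,
\begin{equation}\label{QT}
\sqrt{nt/i}\;T_i(t)\le Q_i(t)\le T_i(t),\qquad -Q_i'(t)=\frac{T_i(t)}{Q_i(t)}\sqrt{\frac{n}{t(1-t)}} .
\end{equation}
If $i\le L$ and $p_{(i)}<i/n$, then $U_{(i)}-p_{(i)}\le\eps G(p_{(i)})$ gives
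$$
T_i(p_{(i)})\le C\sqrt{\frac{U_{(i)}}{p_{(i)}}}\;\frac{(i-nU_{(i)})_+}{\sqrt{nU_{(i)}}}+Cm(p_{(i)}).
$$
By concavity $U_{(i)}/p_{(i)}\le U_{(1)}/p_{(1)}=O_p(1)$. Also $m(p_{(i)})\le C+\lambda/\sqrt{np_{(1)}}=O_p(1)$. The law of the iterated logarithm for $\Gamma_i$ now yields $\max_{i\le L}T_i(p_{(i)})=O_p(\sqrt{\log\ell})$. In particular, these indices contribute $o_p(1)$ to $S_n(p)$.

\emph{Indices near the peak.} Uniformly in $i>L$ we have $nU_{(i)}/i\to1$ in probability. The same holds for $np_{(i)}/i$, since $F(t)/t$ is nonincreasing and at most $1+M/\sqrt{L/2}$ at $t=L/(2n)$. Let $I$ be the set of $i\in(L,n/2]$ for which $[\frac i{2n},\frac in]$ meets $V$. By (\ref{QT}), uniformly in $i\in I$,
\begin{equation}\label{shift}
Q_i(p_{(i)})\le Q_i(U_{(i)})+(1+o_p(1))\,m(p_{(i)}).
\end{equation}
Equality holds in (\ref{shift}) if $U_{(i)}<i/n$, because $G(t)/t\to\infty$ as $t\to0$, uniformly in $\mu\ge1$.

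\emph{Proof of (a).} Let $x^*$ maximize $\tilde m$. By (\ref{bump}), $|x^*-x_0|\le C$. Since $M\to\infty$ and $\tilde m(z)=\lambda$ is bounded, $x^*$ is an interior point, and (\ref{slope}) gives $|x^*-2\mu|\le2$. Hence $\tilde m\sim M$ on $[x^*-2/\ell,x^*-1/\ell]$. The image $V'\subset V$ of this interval under $\bP$ lies above $L/n$ and has logarithmic length of order $z/\ell$. So $I'=\{i:[\frac i{2n},\frac in]\subset V'\}$ is a subset of $I$ with $\sum_{I'}1/i=L^{1/2+o(1)}$.

Choose $\eta\in(0,1)$ with $1-\eta+\kappa>\sqrt2$, put $s=(1-\eta)^2\ell/2$, and let
$$
Y=\sum_{i\in I'}\frac1i\,1\bigl(s<Q_i(U_{(i)})^2/2\le s+1\bigr).
$$
By (\ref{trunc}) each of these events has probability of order $e^{-s}/\sqrt s$, so $\Ex Y\to\infty$. By (\ref{var}), $\Var Y\le4\Ex Y$, so $\Pr(Y\ge1)\to1$. The equality in (\ref{shift}) then gives
$$
S_n(p)\ge L^{(1-\eta+\kappa)^2/2-1+o_p(1)},
$$
which exceeds the critical value with probability tending to one.

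\emph{Proof of (b).} Choose $\eta>0$ with $1+\kappa+2\eta<\sqrt2$. By (\ref{QT}) and $\Gamma_{n+1}=n+O_p(\sqrt n)$, uniformly on $I$,
$$
Q_i(U_{(i)})=(1+o_p(1))(i-\Gamma_i)_+/\sqrt i+o_p(1).
$$
As $\Ex e^{u(1-\xi)}\le e^{u^2/2}$ for $u\ge0$, Doob's inequality gives $\Pr(\max_{i\le j}(i-\Gamma_i)\ge v)\le e^{-v^2/(2j)}$. Cover $I$ by $L^{1/2+o(1)}$ intervals whose endpoints have ratio $1+1/\ell$. A union bound shows that $\max_IQ_i(U_{(i)})\le(1+\eta)\sqrt\ell$ with probability tending to one. By (\ref{shift}) we then also have, for all $i\in I$ and with probability tending to one,
$$
Q_i(p_{(i)})\le(1+\kappa+2\eta)\sqrt\ell,\qquad LR_{n,i}(p)\le L^{1/2-\eta}LR_{n,i}(U).
$$
By (\ref{trunc}) with $s=(1+\eta)^2\ell/2$ and Markov's inequality, $I$ contributes $O_p(L^{-\eta+o(1)})$ to $S_n(p)$.

For the remaining indices $i>L$, $i\notin I$, we compare $F$ with
$$
\hat F(t)=t+\frac4L\Bigl(\min\bigl(t,\sqrt{t/n}\bigr)-\frac t{\sqrt n}\Bigr).
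$$
Its chi-square distance from the uniform law is at most $16L^{-2}(1+L/4)/n=o(1/n)$. So the sample $\hat p_{(i)}=\hat F^{-1}(U_{(i)})$ is within $o(1)$ of the null in total variation. On $[\frac1n,\frac12]\setminus V$ we have $F(t)\le t+\sqrt{t/n}/L\le\hat F(t)$. Hence, with probability tending to one, $\hat p_{(i)}\le p_{(i)}$ for every remaining index with $p_{(i)}<i/n$. Altogether
$$
S_n(U)\le S_n(p)\le S_n(\hat p)+o_p(1),
$$
and Theorem~\ref{null} gives $S_n(p)=\frac12+\sqrt{\ell/\pi}+o_p(1)$. So the power of $\ALR$ is $\Pr(np_{(1)}<x_\alpha)+o(1)$, which (\ref{p1}) evaluates.

Finally, $\HC/\sqrt{2\ell}$ and $\BJ/\ell$ tend to one in null probability (Donoho and Jin~2004, Jager and Wellner~2007). By the bounds above, and since $T_i\sim Q_i$ on $I$, the probability that an index $i\le L$ or $i\in I$ causes either test to reject tends to zero. A rejection at a remaining index implies a rejection for $\hat p$, which has probability at most $\alpha+o(1)$.
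\end{proof}

Theorem~\ref{alrpower} gives an asymptotic form of the dominance that Walther saw in simulations. For any fixed $\eta>0$, the power of $\ALR$ at $((1+\eta)\eps,\mu)$ is at least that of $\HC$ and $\BJ$ at $(\eps,\mu)$, up to $o(1)$. To see this, pass to a subsequence on which $\lambda$ and $M/\sqrt\ell$ converge in $[0,\infty]$. Then either the first power tends to one, or the other two are at most $\alpha+o(1)$. If $r>\frac14$, then $M=\lambda\asymp h$, and $\ALR$ has nontrivial power on the boundary $h\asymp1$ itself, where its two competitors have none.

To compare $\ALR$ with $\ALR^\circ$, write
$$
\tilde m(x)=(2\pi)^{-1/4}\sqrt n\,\eps\,e^{\mu^2/2}\,e^{-(x-2\mu)^2/4}\,R(x-\mu)/\sqrt{R(x)} .
$$
For $r<\frac14$ this gives $M\sim h\,(\pi rL)^{-1/4}$. For $\mu=\sqrt{L/2}$, relations (\ref{BA}), (\ref{slope}) and (\ref{bump}) give $M\asymp\lambda\asymp hL^{-1/4}$. Table~\ref{tab} lists the resulting conditions. Since $h$ is proportional to $\eps$, they compare the numbers of signals needed.

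\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
 & $\ALR$ (sharp) & $\ALR^\circ$ (sufficient)\\ \hline
$r<1/4$ & threshold at $h\sim(\sqrt2-1)(\pi rL)^{1/4}\sqrt\ell$ & $h-\sqrt\ell\to\infty$\\
$r=1/4$ & $h/L^{1/4}\to\infty$ & $h-\sqrt{2\log\ell}\to\infty$\\
$r>1/4$ & $h\to\infty$ & $h\to\infty$
\end{tabular}
\caption{Conditions for the power to tend to one when $\mu=\sqrt{2r\log n}$.}
\label{tab}
\end{table}

More generally, in the setting of Theorem~\ref{alrpower}, $\ALR^\circ$ is consistent whenever one of $\ALR$, $\HC$ and $\BJ$ is. Along subsequences with $\lambda\to\infty$ this is Lemma~\ref{power}(i). If $\lambda$ is bounded, consistency of one of these tests requires $M\to\infty$. Then $|x^*-2\mu|\le2$ as above, so $2\mu-z\le2$ and $\sigma^2\asymp e^{\mu^2}$. The last display gives $h\ge ML^{1/4}/C$, and Theorem~\ref{adapt} applies.

\section{Related work and open problems}
\label{sec:rel}

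For known $\theta$, the limit laws of the likelihood ratio on the boundary are due to Ingster~(1997). Ditzhaus and Janssen~(2018) give a general criterion for detectability in terms of truncated moments, and $h$ is a convenient variant of their quantities. They show that higher criticism has no power on the boundary, and Ditzhaus~(2019) extends this to all $\phi$-divergence tests. Both papers use essentially the drift function $m$. Porter and Stewart~(2020) develop a higher-order comparison in which the generalized likelihood ratio test and a test based on the empirical moment generating function outperform higher criticism. So it was known that binomial counts lose power in this model. Theorem~\ref{alrpower} gives the exact loss for $\ALR$, which to our knowledge had not been analysed beyond Walther's theorem.

The closest precursor of Section~\ref{sec:main} is the adaptive theory of Ingster~(2001, 2002), see also Ingster and Suslina~(2003) and Hall and Stewart~(2005). The $\sqrt{\log\log n}$ price in the moderately sparse range, with sharp asymptotics of Gaussian type, and the absence of a loss in rate for fixed $\beta>\frac34$ go back to this work, and we claim neither as new. The text of Ingster's two papers was not available to us for a detailed comparison. What we believe to be new is the criterion and risk formula (\ref{cn}) for arbitrary sets of alternatives, the index $\tau$ that describes the whole transition at $\beta=\frac34$ and yields the triple logarithm, and a single test that attains the resulting boundary everywhere.

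Several tools are borrowed. The truncated second moment method in the proof of Theorem~\ref{general}(c) is Ingster's. The cells play the role of the channels in multichannel detection, studied by Burnashev and Begmatov~(1990) and, with unequal prior weights, by Burnaev and Golubev~(2017). Scale-dependent penalties similar to $\sqrt{2\log\tau}$ appear in D\"umbgen and Spokoiny~(2001), and Chan and Walther~(2013) show that averaging likelihood ratios has the same effect. The correlation bound behind (\ref{var}) goes back to Sz\'ekely and M\'ori~(1985); for the polynomial argument see Papadatos and Xifara~(2013).

Two questions remain. If $\min_kh_k$ is bounded, Theorem~\ref{general} shows that the minimax risk does not vanish, but does not give its value. And the convergence in Theorem~\ref{null} is slow. At $n=10^6$ it suggests a 5\% critical value of about 4.5, while Walther's simulations indicate a value above 6. An expansion of the fluctuations of $S_n$ would be needed before the limit law can replace simulation.

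\subsection*{References}

\begin{description}
\item[] \textsc{Burnaev, E.V.} and \textsc{Golubev, G.K.} (2017). On one problem in multichannel signal detection. \textit{Probl. Peredachi Inf.} \textbf{53}(4) 69--83.

\item[] \textsc{Burnashev, M.V.} and \textsc{Begmatov, I.A.} (1990). On a problem of detecting a signal that leads to stable distributions. \textit{Theory Probab. Appl.} \textbf{35} 556--560.

\item[] \textsc{Chan, H.P.} and \textsc{Walther, G.} (2013). Detection with the scan and the average likelihood ratio. \textit{Statist. Sinica} \textbf{23} 409--428.

\item[] \textsc{Ditzhaus, M.} (2019). Signal detection via Phi-divergences for general mixtures. \textit{Bernoulli} \textbf{25} 3041--3068.

\item[] \textsc{Ditzhaus, M.} and \textsc{Janssen, A.} (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. \textit{Electron. J. Stat.} \textbf{12} 4094--4137.

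\item[] \textsc{Donoho, D.} and \textsc{Jin, J.} (2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{Ann. Statist.} \textbf{32} 962--994.

\item[] \textsc{D\"umbgen, L.} and \textsc{Spokoiny, V.G.} (2001). Multiscale testing of qualitative hypotheses. \textit{Ann. Statist.} \textbf{29} 124--152.

\item[] \textsc{Hall, P.} and \textsc{Stewart, M.} (2005). Theoretical analysis of power in a two-component normal mixture model. \textit{J. Statist. Plann. Inference} \textbf{134} 158--179.

\item[] \textsc{Ingster, Y.I.} (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Math. Methods Statist.} \textbf{6} 47--69.

\item[] \textsc{Ingster, Y.I.} (2001, 2002). Adaptive detection of a signal of growing dimension, I and II. \textit{Math. Methods Statist.} \textbf{10} 395--421 and \textbf{11} 37--68.

\item[] \textsc{Ingster, Y.I.} and \textsc{Suslina, I.A.} (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

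\item[] \textsc{Jager, L.} and \textsc{Wellner, J.A.} (2007). Goodness-of-fit tests via phi-divergences. \textit{Ann. Statist.} \textbf{35} 2018--2053.

\item[] \textsc{Papadatos, N.} and \textsc{Xifara, T.} (2013). A simple method for obtaining the maximal correlation coefficient and related characterizations. \textit{J. Multivariate Anal.} \textbf{118} 102--114.

\item[] \textsc{Porter, T.} and \textsc{Stewart, M.} (2020). Beyond HC: More sensitive tests for rare/weak alternatives. \textit{Ann. Statist.} \textbf{48} 2230--2252.

\item[] \textsc{Sz\'ekely, G.J.} and \textsc{M\'ori, T.F.} (1985). An extremal property of rectangular distributions. \textit{Statist. Probab. Lett.} \textbf{3} 107--109.

\item[] \textsc{Walther, G.} (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. \textit{IMS Collections} \textbf{9} 317--326. arXiv:1111.0328.

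\item[] \textsc{Wellner, J.A.} and \textsc{Koltchinskii, V.} (2003). A note on the asymptotic distribution of Berk--Jones type statistics under the null hypothesis. In \textit{High Dimensional Probability III} 321--332. Birkh\"auser, Basel.
\end{description}

\end{document}
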